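\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Rob}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\QBCE}{\mathrm{QBCE}}
\newcommand{\BCE}{\mathrm{BCE}}

\begin{document}
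\title[Robust Predictions under Quantum Expansions]{Robust Predictions in Games under Quantum Expansions of Information: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bergemann and Morris (2016) identify Bayes correlated equilibria with the outcomes that can arise when players hold at least a given information structure. We ask what can arise when the given and the additional information are finite-dimensional quantum systems. These outcomes coincide with Sezer's quantum Bayes correlated equilibrium outcomes in every game if and only if the structure is partitional: any two local states of a player are equal or orthogonal. For every other structure with at least two players, they form a non-closed set in some game. If such a structure has algebraic entries, no algorithm can take a game and approximate the supremum of a linear objective over them. One noisy classical bit is enough. The problem is also uncomputable for a single decision maker when a binary classical signal is part of the input.
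\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An analyst of a game of incomplete information usually knows only a lower bound on what the players observe. A prediction is \emph{robust} if it holds in every Bayes Nash equilibrium of every \emph{expansion} of that lower bound, that is, whatever else the players see. Bergemann and Morris~\cite{BM} (BM) show that the outcomes of all these equilibria are the Bayes correlated equilibrium (BCE) outcomes. A search over all information structures thus becomes one linear program.

Sezer~\cite{Sezer} extends the framework to players who hold quantum systems. He defines quantum expansions and a quantum Bayes correlated equilibrium (QBCE), which is computable by semidefinite programming. He proves that a decision rule is a QBCE exactly when following its recommendations is an equilibrium of one \emph{canonical} expansion, and reads this as giving QBCE the foundation that BM give to BCE. The canonical expansion supplies one of the two inclusions in the BM theorem. It leaves open what happens in the other expansions.

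We therefore ask: \emph{which outcomes can occur when the players hold at least the quantum information structure $Q$?} Write $\Rob(G,Q)$ for the set of equilibrium outcomes of the basic game $G$ over all finite-dimensional expansions of $Q$. We show that this set is a polytope when each player's information is a partition of the states. For every other $Q$ with two or more players, these sets encode the question of whether a nonlocal game can be won with entanglement.

\subsection{Why known undecidability results do not settle the question}

Quantum correlations form a non-closed set~\cite{Slofstra} over which one cannot optimize~\cite{MIP}, and nonlocal games are Bayesian games~\cite{BL}. That identification is of no use here. An expansion may reveal the state, and with it all the questions, so Bell inequalities do not constrain $\Rob(G,Q)$. Indeed, when the state is the list of questions and each player sees her own, information is partitional and $\Rob(G,Q)$ is a polytope.

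The hardness has to come from incentives. Each player performs only one measurement in equilibrium. The only restrictions are that this measurement be optimal and that the system measured contain her share of $Q$.

\subsection{The dichotomy and how it arises}

Call $Q$ \emph{partitional} if any two local states of the same player are equal or orthogonal. For any number of players, $\Rob(G,Q)=\QBCE(G,Q)$ for all $G$ if and only if $Q$ is partitional. If $Q$ is not partitional and there are at least two players, then $\Rob(G,Q)$ is not closed for some $G$. If in addition $Q$ has algebraic entries, linear optimization over $\Rob(G,Q)$ cannot be approximated by any algorithm, even though $Q$ is fixed. So no other definition of QBCE by computable semidefinite programs could restore the BM theorem.

The proof has three parts. Side bets that a player declines force linear relations among her conditional states. Any departure from a partition can be used to certify that she is able to perform two different measurements without error. Finally, two such measurements and suitable linear relations encode an arbitrary synchronous nonlocal game.

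The results apply to classical $Q$, because an expansion in the sense of~\cite{Sezer} may be entangled with the register that carries a classical signal. If that entanglement is excluded, the BM theorem is restored for classical $Q$ (Lemma~\ref{lem:read}).

\subsection{Organization}

Section~\ref{sec:related} discusses earlier work and lists the results, and Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:survive} treats the cases in which the classical foundation survives. Section~\ref{sec:codes} reduces synchronous games to pairs of measurements. Sections~\ref{sec:many} and~\ref{sec:one} prove the results for several players and for one. Section~\ref{sec:example} works out a small violation of the BCE inequalities.

\section{Related work and contributions}\label{sec:related}

\subsection{Earlier work}

\paragraph{Robust predictions and quantum advice.} The classical theorem is \cite[Thm.~1]{BM}, and its closest quantum counterpart is \cite[Thm.~8.3, Cor.~8.4]{Sezer}. We use both as stated there. Equilibria with quantum advice are studied by Auletta et al.~\cite{AFRSW}, Abbott, Mhalla and Pocreau~\cite{AMP}, and Wang, Scarpa and Winter~\cite{WSW}. In those papers the advice is independent of the state, so the players' information about it is known exactly and is not merely bounded below.

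\paragraph{Undecidability.} Our sources of hardness are $\mathrm{MIP}^*=\mathrm{RE}$~\cite{MIP} and the synchronous form of Slofstra's theorem due to Kim, Paulsen and Schafhauser~\cite{KPS}. The closest earlier transfer of these results is by Wright and Farkas~\cite{WF}. They use steering to prove non-closure and undecidability for prepare-and-measure contextuality scenarios. From that line of work we take the idea of replacing one party by linear relations among the other party's states. In~\cite{WF} those relations are assumed, and the scenario may prescribe any number of measurements. Here the relations and the second measurement must both be derived from equilibrium play, over an arbitrary fixed non-partitional structure.

\paragraph{Borrowed techniques.} Using side bets to constrain beliefs is standard; see Nau and McCardle~\cite{NM}. Obtaining a trace from perfect correlation follows~\cite{PSSTW,KPS}. Storing many operators in the blocks of a few projections goes back to Davis~\cite{Davis}, and our use of operator inequalities to force unbiasedness is related to the mutually unbiased measurements of~\cite{MUM}.

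\subsection{Contributions}

\begin{enumerate}[leftmargin=1.8em]
\item \textbf{The reach of the BM foundation} (Corollary~\ref{cor:iff}). For any number of players, $\Rob(G,Q)=\QBCE(G,Q)$ in every game exactly when $Q$ is partitional.
\item \textbf{The dichotomy} (Theorem~\ref{thm:dichotomy}). With at least two players, every non-partitional $Q$ gives a non-closed outcome set in some game. If its entries are algebraic, it also gives an uncomputable optimization problem.
\item \textbf{One decision maker} (Theorem~\ref{thm:oneundec}). Uncomputability holds for one player with a binary classical signal, when the state space and the signal are part of the input.
\item \textbf{The size of the gap} (Section~\ref{sec:example}). With two states, two signals and three actions, an outcome of a quantum expansion can be at total variation distance arbitrarily close to $1$ from every BCE outcome.
\end{enumerate}

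\section{Preliminaries}\label{sec:prelim}

There are $n$ players and a finite set $\Omega$ of states. A \emph{basic game} $G$ consists of finite action sets $A_i$, payoffs $u_i(a,\omega)$ and a full-support prior $\psi$. An \emph{outcome} is a distribution $\nu$ on $\Omega\times A$. A \emph{classical information structure} $S$ consists of finite signal sets $T_i$ and a kernel $\pi(t\mid\omega)$. The set $\BCE(G,S)$ consists of the $(\omega,a)$-marginals of the laws $\mu(\omega,t,a)$ that have $(\omega,t)$-marginal $\psi(\omega)\pi(t\mid\omega)$ and satisfy
\begin{equation}\label{eq:bce}
\sum_{\omega,t_{-i},a_{-i}}\mu(\omega,t,a)\big[u_i(a,\omega)-u_i(b_i,a_{-i},\omega)\big]\ge0
\qquad\text{for all }i,t_i,a_i,b_i .
\end{equation}

All quantum systems are finite-dimensional, and $\succeq$ is the Loewner order. A \emph{quantum information structure} $Q$ is a family of density operators $\rho_\omega$ on $\bigotimes_i\Hil_i$, with local states $\rho_{i,\omega}=\Tr_{-i}\rho_\omega$. A \emph{decision rule} is a decomposition $\rho_\omega=\sum_a\rho^a_\omega$ into positive operators, with outcome $\psi(\omega)\Tr\rho_\omega^a$. By \cite[Thm.~6.2]{Sezer} it is a QBCE if and only if $X_i^{a_i,a_i}\succeq X_i^{a_i,b_i}$ for all $i,a_i,b_i$, where
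\[
X_i^{a_i,b_i}=\sum_{\omega,a_{-i}}\psi(\omega)u_i(b_i,a_{-i},\omega)\Tr_{-i}\rho_\omega^{(a_i,a_{-i})}.
\]
The set $\QBCE(G,Q)$ of QBCE outcomes is compact. If $Q$ is the diagonal embedding of a classical structure $S$, it equals $\BCE(G,S)$ \cite[Thm.~7.1]{Sezer}.

\begin{definition}[Outcomes of expansions]
An \emph{expansion} of $Q$ is a family of density operators $\rho^*_\omega$ on $\bigotimes_i(\Hil_i\otimes E_i)$ with $\Tr_E\rho^*_\omega=\rho_\omega$ \cite[Def.~8.1]{Sezer}. A \emph{strategy} of player $i$ is a POVM $\{M_i^{a_i}\}$ on $\Hil_i\otimes E_i$. A profile has outcome $\psi(\omega)\Tr[M^a\rho^*_\omega]$, where $M^a=\bigotimes_iM_i^{a_i}$. It is an \emph{equilibrium} if no player gains by changing her POVM. We write $\Rob(G,Q)$ for the set of outcomes of all equilibria of all expansions, and for a linear function $\ell$ we put
\[
\val(G,Q,\ell)=\sup\{\ell(\nu):\nu\in\Rob(G,Q)\}.
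\]
\end{definition}

The set $\Rob(G,Q)$ is convex, since a public coin may select the expansion and the equilibrium. By \cite[Thm.~8.3, Cor.~8.4]{Sezer}, every QBCE is induced by reading the ancillas in the expansion $\sum_a\rho_\omega^a\otimes\proj a$, and this is an equilibrium. Hence
\begin{equation}\label{eq:incl}
\QBCE(G,Q)\subseteq\Rob(G,Q).
\end{equation}

Given the other strategies, player $i$ maximizes $\sum_b\Tr[M_i^bW^b]$, where the \emph{payoff operators} are
\[
W^b=\sum_{\omega,a_{-i}}\psi(\omega)u_i(b,a_{-i},\omega)\Tr_{-i}\big[(\1\otimes M_{-i}^{a_{-i}})\rho^*_\omega\big].
\]
By the criterion of Holevo~\cite{Holevo} and Yuen, Kennedy and Lax~\cite{YKL}, her POVM is optimal if and only if some Hermitian $Y$ satisfies
\begin{equation}\label{eq:opt}
Y\succeq W^b\quad\text{and}\quad(Y-W^b)M_i^b=0\qquad\text{for all }b .
\end{equation}
We also use the following consequence of the Cauchy--Schwarz inequality:
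\begin{equation}\label{eq:gentle}
\|M\xi\|_1\le(\Tr M\xi)^{1/2}(\Tr\xi)^{1/2}\qquad(\xi\succeq0,\ \ 0\preceq M\preceq\1).
\end{equation}
For operators, $o(1)$ refers to the trace norm.

\section{Where the classical foundation survives}\label{sec:survive}

\begin{proposition}[What QBCE describes]\label{prop:nondisturb}
$\QBCE(G,Q)$ is the set of outcomes of those equilibria of expansions in which every $M_i^{a_i}$ is a projection commuting with every $\rho^*_\omega$.
\end{proposition}

\begin{proof}
The equilibria used for \eqref{eq:incl} have this form. Conversely, given such an equilibrium, $\rho_\omega^a=\Tr_E[M^a\rho^*_\omega]$ is a decision rule with the same outcome. For it, $X_i^{a_i,b_i}=\Tr_{E_i}[M_i^{a_i}W^{b_i}M_i^{a_i}]$. By \eqref{eq:opt},
\[
X_i^{a_i,a_i}-X_i^{a_i,b_i}=\Tr_{E_i}\big[M_i^{a_i}(Y-W^{b_i})M_i^{a_i}\big]\succeq0 .\qedhere
\]
\end{proof}

\begin{lemma}[Signals that can be read without disturbance]\label{lem:read}
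Suppose that in an expansion each player has a projective measurement $\{\Pi_i^{t_i}\}$ commuting with every $\rho^*_\omega$. Put $\Pi^t=\bigotimes_i\Pi_i^{t_i}$, and let $S$ have kernel $\pi(t\mid\omega)=\Tr[\Pi^t\rho^*_\omega]$. Then every equilibrium outcome of this expansion lies in $\BCE(G,S)$.
\end{lemma}

\begin{proof}
Put $\mu(\omega,t,a)=\psi(\omega)\Tr[M^a\Pi^t\rho^*_\omega\Pi^t]$. It has the required marginals, because $\sum_t\Pi^t\rho^*_\omega\Pi^t=\rho^*_\omega$. Player $i$ may measure $\Pi_i$, then $M_i$, and replace $a_i$ by $b_i$ when she has seen $t_i$. Her loss from this deviation is the left side of \eqref{eq:bce}, which is therefore nonnegative.
\end{proof}

\begin{definition}[Partitional structure]
$Q$ is \emph{partitional} if for all $i,\omega,\omega'$ the states $\rho_{i,\omega}$ and $\rho_{i,\omega'}$ are equal or have orthogonal supports. In that case $S_Q$ denotes the classical structure that tells player $i$ the cell $\{\omega':\rho_{i,\omega'}=\rho_{i,\omega}\}$.
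\end{definition}

The joint states of a partitional structure may be entangled.

\begin{proposition}[Partitions give polytopes]\label{prop:partition}
If $Q$ is partitional, then for every basic game $G$,
\[
\Rob(G,Q)=\QBCE(G,Q)=\BCE(G,S_Q).
\]
\end{proposition}

\begin{proof}
The supports of player $i$'s distinct local states can be completed to a projective measurement that reveals her cell. In each state of any expansion its result is certain, so it commutes with $\rho^*_\omega$. Lemma~\ref{lem:read} gives $\Rob(G,Q)\subseteq\BCE(G,S_Q)$.

Given $\nu\in\BCE(G,S_Q)$, take $\rho_\omega^a=\nu(a\mid\omega)\rho_\omega$. Then $X_i^{a_i,a_i}-X_i^{a_i,b_i}$ is a combination of the distinct local states whose coefficients are the left sides of \eqref{eq:bce}. It is thus positive, and $\nu\in\QBCE(G,Q)$. Now use \eqref{eq:incl}.
\end{proof}

\section{Synchronous games and pairs of measurements}\label{sec:codes}

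A \emph{synchronous game} $\g$ has $m$ questions and $r$ answers. Let $V=[m]\times[r]$ and $V_j=\{j\}\times[r]$. The rules are a family of \emph{forbidden} two-element subsets of $V$, which includes all two-element subsets of each $V_j$.

The game is \emph{winnable} if on some $\C^d$ there are projective measurements $\{p_v\}_{v\in V_j}$, $j\in[m]$, with $p_vp_w=0$ for all forbidden pairs. It is \emph{approximately winnable} if there are finite-dimensional bipartite quantum strategies along which the probability of each forbidden pair tends to $0$. By \cite[Thm.~3.6]{KPS}, this is equivalent to having projective measurements with $\tr(p_vp_w)\to0$ for all forbidden pairs, where $\tr$ is the normalized trace.

In view of this tracial description, unordered pairs lose no generality. A rule forbidding a single answer $v$ can be expressed by forbidding $v$ together with each answer to another question. After padding, we assume $m\ge2$ and $r\ge4$.

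\begin{theorem}[\cite{KPS,MIP}]\label{thm:known}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Some synchronous game is approximately winnable but not winnable.
\item From a Turing machine one can compute a synchronous game that is winnable if the machine halts, and is not approximately winnable otherwise.
\end{enumerate}
\end{theorem}

See also~\cite{MNY} for the synchronous formulation of (ii). We now replace the $m$ measurements by two. Let $\mathcal C$ consist of the sets $V_j$ and the forbidden pairs, and put
\[
\K=V\sqcup\{+,-\}\sqcup\mathcal C,\qquad \kappa=\frac{2m}{m+1}.
\]

\begin{definition}[Code]
Let $(\beta_k)_{k\in\K}$ be positive operators, and write $\bar\beta=\beta_++\beta_-$. They form a \emph{code} for $\g$ if
\begin{gather}
\sum_{v\in V}\beta_v=\bar\beta,\qquad
\beta_++\kappa\sum_{v\in C}\beta_v+\beta_C=2\bar\beta\quad(C\in\mathcal C),\label{eq:F}\\
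\Tr\beta_+=1/m,\qquad\Tr\beta_-=1-1/m,\label{eq:N}
\end{gather}
and if, for each of $I=V$ and $I=\{+,-\}$, there are $P_k\succeq0$ with $\sum_{k\in I}P_k\preceq\1$ and
\begin{equation}\label{eq:S}
\sum_{k\in I}\Tr[P_k\beta_k]=1 .
\end{equation}
An \emph{approximate code} is a sequence of positive families, in varying dimensions, that satisfy \eqref{eq:F}--\eqref{eq:S} up to $o(1)$.
\end{definition}

The constant $\kappa$ is chosen for the following reason. Let $f$ be a projection and $0\preceq e\preceq\1$. Then $f\preceq2-\kappa e$ if and only if $f(2-\kappa e)^{-1}f\preceq f$, since both say that $\|(2-\kappa e)^{-1/2}f\|\le1$. By convexity $(2-\kappa e)^{-1}\preceq\frac12(\1+me)$, with equality if $e$ is a projection. Hence
\begin{equation}\label{eq:angle}
m\,fef\preceq f\ \Longrightarrow\ f+\kappa e\preceq2,
\quad\text{and the converse holds if $e$ is a projection.}
\end{equation}

\begin{lemma}[Decoding]\label{lem:decode}
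If $\g$ has a code, it is winnable. If it has an approximate code, it is approximately winnable.
\end{lemma}

\begin{proof}
We treat an approximate code, and regard a code as a constant sequence.

\emph{Step 1: the relations may be assumed exact.} The system \eqref{eq:F} has a strictly positive scalar solution $(w_k)$. Take $w_v=1/(mr)$, $w_+=1/m$ and $w_-=1-1/m$, so that $w_C\ge2-\frac1m-\frac2{m+1}>0$. Fix a linear projection of $\mathbb R^\K$ onto the solution space, and apply it to $(\beta_k)$. This gives a Hermitian solution $\beta_k'=\beta_k+o(1)$. With $R=\sum_k|\beta'_k-\beta_k|/w_k$, the operators $\beta_k'+w_kR$ are positive, solve \eqref{eq:F}, and equal $\beta_k+o(1)$. We use them in place of the $\beta_k$.

Now $\beta_k\preceq2\bar\beta$, so we may compress everything to the support of $\bar\beta$. Put $\gamma=\bar\beta^{1/2}$ and $B_k=\gamma^{-1}\beta_k\gamma^{-1}$. Then $\{B_v\}$ and $\{B_\pm\}$ are POVMs, and $B_++\kappa\sum_{v\in C}B_v\preceq2$ for $C\in\mathcal C$.

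\emph{Step 2: a trace.} The form $\langle X,Z\rangle=\Tr[\gamma X\gamma Z]$ is an inner product on Hermitian operators, and $\langle X,X\rangle=\Tr[\bar\beta X^2]-\frac12\|[X,\gamma]\|_2^2$. Sum the inequality $2\langle B_k,P_k\rangle\le\langle B_k,B_k\rangle+\langle P_k,P_k\rangle$ over $k\in I$. For both choices of $I$ this gives
\[
\sum_{k\in I}\Big(\Tr\big[\bar\beta(B_k-B_k^2)\big]+\tfrac12\|[B_k,\gamma]\|_2^2\Big)
\le2\Tr\bar\beta-2\sum_{k\in I}\Tr[P_k\beta_k]\longrightarrow0 .
\]
Let $\mathfrak A$ be the unital $C^*$-algebra of bounded sequences generated by the sequences $B_v$ and $B_+$. Define the state $\tau(X)=\lim\Tr[\bar\beta X]$ along a free ultrafilter. By the Leibniz rule and density, $\|[X,\gamma]\|_2\to0$ for all $X\in\mathfrak A$. Hence
\begin{equation}\label{eq:trace}
\tau(XZ)=\lim\Tr[\gamma X\gamma Z]=\tau(ZX).
\end{equation}
So $\tau$ is a faithful trace on $\mathfrak B=\mathfrak A/\{X:\tau(X^*X)=0\}$. The images $e_v$ and $f$ of $B_v$ and $B_+$ are projections, because $\tau(B_k-B_k^2)=0$. They satisfy $\sum_ve_v=\1$ and $\tau(f)=1/m$.

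\emph{Step 3: the measurements.} Each $e_C=\sum_{v\in C}e_v$ is a projection, so \eqref{eq:angle} gives $m\,fe_Cf\preceq f$. The inequalities for $C=V_1,\dots,V_m$ sum to an equality, so each is an equality. Thus $U_j=\sqrt m\,e_{V_j}f$ satisfies $U_j^*U_j=f$. The projections $U_jU_j^*\preceq e_{V_j}$ each have trace $1/m$, and $\sum_j\tau(e_{V_j})=1$. Faithfulness gives $U_jU_j^*=e_{V_j}$. Consequently the operators
\[
p_v=m\,fe_vf=U_j^*e_vU_j\qquad(v\in V_j)
\]
are projections with sum $f$. For a forbidden pair we have $p_v+p_w\preceq f$, so $p_vp_w=0$. For a constant sequence the algebra $f\mathfrak Bf$ is nonzero and finite-dimensional, and $\g$ is winnable.

\emph{Step 4: returning to finite dimensions.} Every finite POVM in $\mathfrak B$ lifts to a POVM in $\mathfrak A$. To see this, take positive lifts with sum $\Sigma$, conjugate them by $\max(\Sigma,1)^{-1/2}$, and add the deficit to one of them. For each $j$ let $\{\tilde p_v\}_{v\in V_j}$ lift $\{p_v+(\1-f)/r\}_{v\in V_j}$. Use the normalized Hilbert--Schmidt operator $B_+\gamma$ as a bipartite state, on which the two parties act by left and right multiplication. By \eqref{eq:trace}, the probability of $(v,w)$ is
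\[
\frac{\Tr[\gamma B_+\tilde p_vB_+\gamma\tilde p_w]}{\Tr[\bar\beta B_+^2]}\longrightarrow m\,\tau(p_vp_w)
\]
along the ultrafilter. The limit vanishes on forbidden pairs.
\end{proof}

For the other direction we need families that satisfy \eqref{eq:F} exactly, even when the game is only approximately winnable. Call POVMs $\{p_v\}_{v\in V_j}$, $j\in[m]$, on $\C^d$ a \emph{packing} if $p_v+p_w\preceq\1$ for every forbidden pair. Its \emph{sharpness} is $\varsigma=\frac1m\sum_v\tr p_v^2$.

\begin{lemma}[Encoding]\label{lem:encode}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item A winnable game has a packing with $\varsigma=1$. An approximately winnable game has packings with $\varsigma\to1$.
\item Given a packing, put $D=md$ and $\ket u=m^{-1/2}\sum_j\ket j$. On $\C^D=\C^m\otimes\C^d$ define $F=\proj u\otimes\1$, the POVM $\hat p_v=\proj j\otimes p_v$ for $v\in V_j$, and
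\[
\beta_v=\frac{\hat p_v}D,\qquad\beta_+=\frac FD,\qquad\beta_-=\frac{\1-F}D,\qquad
\beta_C=\frac1D\Big(2-F-\kappa\sum_{v\in C}\hat p_v\Big).
\]
Then $0\preceq\beta_k\preceq2/D$, equations \eqref{eq:F} and \eqref{eq:N} hold, and $\sum_v\Tr[\hat p_v\beta_v]=\varsigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim is immediate. For the second, take projective measurements with $\tr(p_vp_w)\to0$ on forbidden pairs. Let $R$ be the sum, over forbidden pairs, of the positive parts of $p_v+p_w-\1$. The positive eigenvalues of $p_v+p_w-\1$ are the nonzero singular values of $p_vp_w$, so $\tr R^2\to0$. The operators
\[
(\1+2R)^{-1/2}\,(p_v+2R/r)\,(\1+2R)^{-1/2}
\]
form a packing, since $p_v+p_w\preceq\1+R$ and $r\ge4$. Their distance from $p_v$ tends to $0$ in normalized Hilbert--Schmidt norm, so their sharpness tends to $1$.

(ii) We have $mF\big(\sum_{v\in C}\hat p_v\big)F=\proj u\otimes\sum_{v\in C}p_v\preceq F$, so $\beta_C\succeq0$ by \eqref{eq:angle}. The rest follows by substitution.
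\end{proof}

\section{The dichotomy for two or more players}\label{sec:many}

\begin{theorem}[Embedding of synchronous games]\label{thm:embed}
Let $n\ge2$ and let $Q$ be non-partitional. For every synchronous game $\g$ there are a basic game $G$, with uniform prior and rational payoffs, and an affine set $L=\{\nu:\mathsf T\nu=y\}$, with $\mathsf T$ rational, such that
\begin{align*}
\Rob(G,Q)\cap L\ne\emptyset&\iff\g\text{ is winnable},\\
\overline{\Rob(G,Q)}\cap L\ne\emptyset&\iff\g\text{ is approximately winnable}.
\end{align*}
For fixed $Q$, both $G$ and $\mathsf T$ are computable from $\g$. If $Q$ has algebraic entries, then $y$ is algebraic and is also computable from $\g$.
\end{theorem}

Relabel so that player $1$'s local states $\varrho_0,\varrho_1$ in two states $0,1\in\Omega$ are neither equal nor orthogonal. Let $\Sp_0,\Sp_1$ be their supports, with $\dim\Sp_0\ge\dim\Sp_1$, and let $\Pi_0,\Pi_1$ be the corresponding projections. We first describe the two devices from which $G$ is built.

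\subsection{Labels and side bets}

Let $\Lambda$ be a finite set of \emph{labels}, each assigned a \emph{home} state $h(k)\in\{0,1\}$. Players $2,\dots,n$ have zero payoffs, so all their strategies are optimal. Player $2$ has action set $\Lambda\cup\{\bot\}$, and each further player says yes or no. Label $k$ \emph{occurs} if the state is $h(k)$, player $2$ plays $k$, and all further players say yes.

Let $d_*=\prod_{j\ge3}\dim\Hil_j$. Fix a rational $\lambda_*>0$ with $\varrho_\omega\succeq\lambda_*\Pi_\omega$ for $\omega=0,1$, and put $\epsilon=\lambda_*/(2|\Lambda|d_*^2)$. Given an expansion and strategies, define operators on $\Hil_1\otimes E_1$ by
\[
\sigma_\omega=\Tr_{-1}\rho^*_\omega,\qquad
\xi_k=\epsilon^{-1}\Tr_{-1}\Big[\Big(\1\otimes M_2^k\otimes\bigotimes_{j\ge3}M_j^{\mathrm{yes}}\Big)\rho^*_{h(k)}\Big].
\]
Then $0\preceq\epsilon\xi_k\preceq\sigma_{h(k)}$, so $\xi_k$ is supported in $\Sp_{h(k)}\otimes E_1$. The numbers $\Tr[M_1^{a_1}\xi_k]$ are rational linear functions of the outcome. By paying player $1$ according to the state and the label that occurs, we can make any fixed rational combination of $\sigma_0,\sigma_1$ and the $\xi_k$ the payoff operator of an action.

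\begin{lemma}[Steering]\label{lem:steer}
Let $0\preceq\xi_k\preceq2\,\Pi_{h(k)}\otimes\1/D$ on $\Hil_1\otimes\C^D$ for $k\in\Lambda$. Some expansion and some strategies of players $2,\dots,n$ produce these operators $\xi_k$, with $\sigma_\omega=\rho_{1,\omega}\otimes\1/D$.
\end{lemma}

\begin{proof}
Take $E_1=\C^D$. Give player $2$ a record of $\omega$ and a system purifying $\rho_\omega\otimes\1/D$. For each $j\ge3$, let players $2$ and $j$ share a maximally entangled pair of local dimension $\dim\Hil_j$. Player $j$ says yes if she finds $\Hil_j$ and her half of the pair in the standard maximally entangled state.

With probability $d_*^{-2}$ all say yes, and their systems have then been teleported to player $2$. She now holds a purification of $\sigma_\omega$. By the choice of $\epsilon$ we have $\sum_{h(k)=\omega}d_*^2\epsilon\,\xi_k\preceq\sigma_\omega$. Every decomposition of a state into positive operators is induced by a POVM on its purifying system~\cite{HJW}. Player $2$ uses such a POVM and plays $\bot$ on the remainder.
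\end{proof}

An action of player $1$ is a pair $(g,b)$ of a \emph{guess} and a \emph{bet}. To \emph{offer bets on the relations} $Z_1=0,Z_2=0,\dots$ is to allow $b\in\{0,\pm1,\pm2,\dots\}$, with payoff operators
\[
W^{g,0}=W^g,\qquad W^{g,\pm l}=W^g\pm Z_l .
\]
We write $M^g=M_1^{g,0}$ and $M^{\mathrm{bet}}=\1-\sum_gM^g$.

\begin{lemma}[Declined bets force relations]\label{lem:bets}
If player $1$'s POVM is optimal, then $Z_l=M^{\mathrm{bet}}Z_l$. In particular, if $Z_l=\sum_kc_k\zeta_k$ with $\zeta_k\succeq0$, then
\[
\|Z_l\|_1\le\sum_k|c_k|\,(\Tr M^{\mathrm{bet}}\zeta_k)^{1/2}(\Tr\zeta_k)^{1/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:opt}, the two operators $Y-W^g\pm Z_l$ are positive and their sum annihilates the range of $M^g$. Each of them therefore annihilates it, so $M^gZ_l=0$. Sum over $g$ and apply \eqref{eq:gentle}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:embed}}

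There are two constructions, depending on whether the supports intersect. In both, $\Lambda\supseteq\K$, the labels in $\K$ have home $0$, and bets are offered on the relations \eqref{eq:F} for $(\xi_k)_{k\in\K}$. In both, the equations of $L$ include \eqref{eq:N} for $\xi_\pm$ and the requirement that player $1$ never bet. For each construction we prove two claims.

\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item A packing of sharpness $\varsigma$ gives an equilibrium whose outcome satisfies the equations of $L$, except that one right-hand side is multiplied by $\varsigma$.
\item Equilibria whose outcomes converge to a point of $L$ give an approximate code.
\end{enumerate}

Claim (a), Lemma~\ref{lem:encode}(i) and compactness of the simplex of outcomes give both implications from right to left. Claim (b) and Lemma~\ref{lem:decode} give the converses. Indeed, if an equilibrium outcome lies in $L$, we apply (b) to the constant sequence. All errors are then constant, hence zero, and we obtain a code. The assertions about computability are visible from the constructions. In proving (b), we may assume by Lemma~\ref{lem:bets} that every relation on which bets are offered holds up to $o(1)$.

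\medskip
\noindent\textbf{Case 1: $\Sp_0\cap\Sp_1\ne0$.} Among the operators $0\preceq X\preceq\varrho_1$ supported in $\Sp_0$ there is a largest one, the shorted operator $\eta$~\cite{Anderson}. It is nonzero in this case. It is not a multiple of $\varrho_0$, for that would give $\Sp_0\subseteq\Sp_1$, hence $\Sp_0=\Sp_1$, hence $\eta=\varrho_1$ and $\varrho_0=\varrho_1$. So $(\Tr\eta)\varrho_0-\eta$ is nonzero and traceless. For a rational $c\in(0,2)$ near $\Tr\eta$, the operator
\[
\Delta=c\varrho_0-\eta
\]
therefore has nonzero positive and negative parts $\Delta_\pm$. Both are supported in $\Sp_0$ and have norm at most $2$. Choose unit eigenvectors $x_\pm$ of $\Delta_\pm$ and a rational $\theta>0$ with $\theta\proj{x_\pm}\preceq\Delta_\pm$.

Let $\Lambda=\K\sqcup\{\mathsf s,\mathsf t,+',-'\}$, where $\mathsf t$ has home $1$ and all other labels have home $0$. Write $\Theta_\pm=\theta\xi_\pm+\xi_{\pm'}$. The guesses are the $v\in V$, with $W^v=0$. Further bets are offered on
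\begin{equation}\label{eq:extra}
\xi_{\mathsf s}+\xi_{\mathsf t}=\sigma_1,\qquad c\sigma_0-\xi_{\mathsf s}=\Theta_+-\Theta_- .
\end{equation}
The further equations of $L$ are
\[
\Tr\xi_{\mathsf s}=\Tr\eta,\qquad\Tr\Theta_+=\Tr\Delta_+,\qquad\sum_v\Tr[M^v\xi_v]=1 .
\]

\emph{Proof of (a).} Take the operators of Lemma~\ref{lem:encode}(ii) and the isometry
\begin{equation}\label{eq:J}
J=\ket{x_+}\otimes F+\ket{x_-}\otimes(\1-F):\ \C^D\to\Hil_1\otimes\C^D .
\end{equation}
Put $\xi_k=J\beta_kJ^*$ for $k\in\K$, and
\[
\xi_{\mathsf s}=\eta\otimes\1/D,\qquad
\xi_{\mathsf t}=(\varrho_1-\eta)\otimes\1/D,\qquad
\xi_{\pm'}=\Delta_\pm\otimes\1/D-\theta\xi_\pm .
\]
Since $\xi_\pm\preceq\proj{x_\pm}\otimes\1/D$, all these operators are positive, and Lemma~\ref{lem:steer} realizes them. Relations \eqref{eq:F} and \eqref{eq:extra} hold, so every payoff operator vanishes and every strategy of player $1$ is optimal. Let her use $M^v=J\hat p_vJ^*+(\1-JJ^*)/|V|$. Then $\sum_v\Tr[M^v\xi_v]=\varsigma$, and the other equations of $L$ hold.

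\emph{Proof of (b).} Any limit point of $\Tr_{E_1}\xi_{\mathsf s}$ is positive, is supported in $\Sp_0$ and has trace $\Tr\eta$. By the first relation in \eqref{eq:extra} it is dominated by $\varrho_1$. It therefore equals $\eta$. The second relation now gives $\Tr_{E_1}(\Theta_+-\Theta_-)\to\Delta$.

Let $P_+$ be the support projection of $\Delta_+$, tensored with the identity, and let $P_-=\1-P_+$. Then
\[
\Tr[P_-\Theta_+]+\Tr[P_+\Theta_-]=\Tr\Theta_+-\Tr[P_+(\Theta_+-\Theta_-)]\longrightarrow0 .
\]
As $\theta\xi_\pm\preceq\Theta_\pm$, this proves \eqref{eq:S} up to $o(1)$ for $I=\{+,-\}$. For $I=V$ take $P_v=M^v$. Thus $(\xi_k)_{k\in\K}$ is an approximate code.

\medskip
\noindent\textbf{Case 2: $\Sp_0\cap\Sp_1=0$.} Here $s=\|\Pi_0\Pi_1\|$ lies in $(0,1)$. Put
\[
t=\sqrt{1-s^2},\qquad\lambda=(1+t)/2\in(0,1),\qquad N=\operatorname{sign}(\Pi_0-\Pi_1).
\]
By the theory of principal angles, $\Sp_0+\Sp_1$ is the orthogonal sum of $\Sp_0\cap\Sp_1^\perp$, $\Sp_1\cap\Sp_0^\perp$ and a number of planes. Each plane is spanned by a unit vector of $\Sp_0$ and a unit vector of $\Sp_1$ with inner product $s'\in(0,s]$. On these two vectors $N$ has expectations $\pm\sqrt{1-s'^2}$.

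The planes with $s'=s$ together form a space $\C^2\otimes H$. On it $N=(\proj\up-\proj\dn)\otimes\1$, and $\Sp_\omega$ meets it in $x_\omega\otimes H$, where
\[
x_0=\sqrt\lambda\,\ket\up+\sqrt{1-\lambda}\,\ket\dn,\qquad
x_1=\sqrt{1-\lambda}\,\ket\up+\sqrt\lambda\,\ket\dn .
\]
Thus the compressions of $N$ to $\Sp_0$ and of $-N$ to $\Sp_1$ have least eigenvalue $t$, with eigenspaces $x_0\otimes H$ and $x_1\otimes H$. Also $\proj{x_0}-\proj{x_1}=t(\proj\up-\proj\dn)$.

Let $\Lambda=\K\sqcup\{\mathsf t\}$, where $\mathsf t$ has home $1$. Write $\bar\xi=\xi_++\xi_-$ and $\Xi=\bar\xi-\xi_{\mathsf t}$. The guesses are the elements of $V\sqcup\{+,-\}$, with $W^v=\Xi$ and $W^\pm=-\Xi$. With $O=\sum_vM^v-M^+-M^-$, the further equations of $L$ are
\[
\Tr\xi_{\mathsf t}=1,\qquad\Tr[O\,\Xi]=2t,\qquad
\sum_v\Tr[M^v\xi_v]=\lambda,\qquad\sum_\pm\Tr[M^\pm\xi_\pm]=1-\lambda .
\]

\emph{Proof of (a).} Fix a unit vector of $H$, and so regard $\C^2$ as a subspace of $\Hil_1$. By Lemmas~\ref{lem:encode} and~\ref{lem:steer} we can realize $\xi_k=\proj{x_0}\otimes\beta_k$ for $k\in\K$ and $\xi_{\mathsf t}=\proj{x_1}\otimes\1/D$. Then \eqref{eq:F} holds and $\Xi=t(\proj\up-\proj\dn)\otimes\1/D$. Let player $1$ use
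\[
M^v=\proj\up\otimes\hat p_v,\quad
M^+=(\1-\proj\up)\otimes F,\quad
M^-=(\1-\proj\up)\otimes(\1-F).
\]
She earns $2t=\|\Xi\|_1$. This is optimal, since every payoff operator is $\pm\Xi$. We have $\sum_v\Tr[M^v\xi_v]=\lambda\varsigma$, and the other equations of $L$ hold.

\emph{Proof of (b).} Player $1$'s payoff tends to $2t$, and she could earn $\|\Xi\|_1$ without betting. Writing $N$ also for $N\otimes\1$, we get
\begin{equation}\label{eq:chain}
2t+o(1)\ge\|\Xi\|_1\ge\Tr[N\Xi]\ge t\,(\Tr\bar\xi+\Tr\xi_{\mathsf t})=2t+o(1).
\end{equation}
The last inequality is thus asymptotically tight. So the weight of $\bar\xi$ outside $x_0\otimes H\otimes E_1$ tends to $0$, as does the weight of $\xi_{\mathsf t}$ outside $x_1\otimes H\otimes E_1$. By \eqref{eq:F}, the statement for $\bar\xi$ passes to every $\xi_k$ with $k\in\K$. Compressing to these subspaces and using \eqref{eq:gentle}, we find positive operators $\beta_k,\beta'$ on $H\otimes E_1$ with
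\[
\xi_k=\proj{x_0}\otimes\beta_k+o(1),\qquad\xi_{\mathsf t}=\proj{x_1}\otimes\beta'+o(1).
\]
The $\beta_k$ satisfy \eqref{eq:F} and \eqref{eq:N} up to $o(1)$.

Let $\Xi'=\proj{x_0}\otimes\bar\beta-\proj{x_1}\otimes\beta'$, with positive and negative parts $\Xi'_\pm$. By \eqref{eq:chain},
\[
2\Tr\bra\dn\Xi'_+\ket\dn+2\Tr\bra\up\Xi'_-\ket\up=\|\Xi'\|_1-\Tr[N\Xi']\longrightarrow0 .
\]
By \eqref{eq:gentle}, the off-diagonal blocks of $\Xi'_\pm$ tend to $0$. The off-diagonal block of $\Xi'$ is $\frac s2(\bar\beta-\beta')$. Hence $\beta'=\bar\beta+o(1)$, and
\[
\Xi=t\,(\proj\up-\proj\dn)\otimes\bar\beta+o(1).
\]
Since $\Tr[O\,\Xi]\to2t$ and $\Tr\bar\beta\to1$, it follows that
\[
\Tr\big[M^v(\proj\dn\otimes\bar\beta)\big]\to0,\qquad\Tr\big[M^\pm(\proj\up\otimes\bar\beta)\big]\to0 .
\]
By \eqref{eq:F}, the same holds with any $\beta_k$ in place of $\bar\beta$.

Define $P_v=\bra\up M^v\ket\up$ and $P_\pm=\bra\dn M^\pm\ket\dn$ on $H\otimes E_1$. Expand $\proj{x_0}$ in the basis $\ket\up,\ket\dn$. The cross terms tend to $0$ by the Cauchy--Schwarz inequality, so
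\[
\Tr[M^v\xi_v]=\lambda\Tr[P_v\beta_v]+o(1),\qquad
\Tr[M^\pm\xi_\pm]=(1-\lambda)\Tr[P_\pm\beta_\pm]+o(1).
\]
The last two equations of $L$ now give \eqref{eq:S} up to $o(1)$. Thus $(\beta_k)$ is an approximate code. \qed

\medskip
The two cases obtain the second measurement differently. In Case~1 the player never performs it, but $Q$ guarantees that she could. In Case~2 her optimal test between the two states has a random result that is independent of the code. That result decides which of the two measurements she performs.

\subsection{Non-closure and uncomputability}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix a quantum information structure $Q$ with $n\ge2$ players. If $Q$ is partitional, then $\Rob(G,Q)$ is the polytope $\BCE(G,S_Q)$ for every $G$. If it is not, then:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\Rob(G,Q)$ is not closed for some rational basic game $G$;
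\item if $Q$ has algebraic entries, no algorithm computes $\val(G,Q,\ell)$ to within $\delta$ from rational $G$, $\ell$ and $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion is Proposition~\ref{prop:partition}. Part (i) follows from Theorems~\ref{thm:known}(i) and~\ref{thm:embed}.

For (ii), take a Turing machine and construct $G,\mathsf T,y$ by Theorems~\ref{thm:known}(ii) and~\ref{thm:embed}. The machine runs forever if and only if $y$ lies outside the compact convex set $\mathsf T\,\overline{\Rob(G,Q)}$. By separation, this holds if and only if some rational vector $z$ satisfies
\[
\val(G,Q,z^{\top}\mathsf T)<z^\top y .
\]
An approximation algorithm would let us search for such a $z$ at increasing precision. The machines that run forever would then be recursively enumerable, which is false.
\end{proof}

For example, the theorem applies when there are two states, player $1$ sees a bit that is correct with probability $0.51$, and player $2$ sees nothing.

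\section{A single decision maker}\label{sec:one}

With one player there is nobody to supply labels. The BM theorem nevertheless fails for the same structures.

\begin{proposition}[Three actions suffice]\label{prop:three}
Let $n=1$ and let $Q$ be non-partitional. There is a decision problem with actions $0,1,2$ such that every QBCE takes action $1$ with positive probability, while some outcome in $\Rob(G,Q)$ never takes it.
\end{proposition}

\begin{proof}
Choose two states whose fidelity $s=\Tr(\rho_0^{1/2}\rho_1\rho_0^{1/2})^{1/2}$ lies in $(0,1)$. Suppose that both $\rho_1\succeq s^2\rho_0$ and $\rho_0\succeq s^2\rho_1$. Then the supports agree, and $(\rho_0^{1/2}\rho_1\rho_0^{1/2})^{1/2}\succeq s\rho_0$ by operator monotonicity. The two sides have equal traces, so they are equal. This gives $\rho_1=s^2\rho_0$, which is impossible. After exchanging the states if necessary, there is therefore $c>s^{-2}$ with $\rho_0\not\preceq c\rho_1$.

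Choose payoffs whose payoff operators are
\[
W^0=0,\qquad W^1=\delta(\rho^*_0-c\rho^*_1),\qquad W^2=\rho^*_1-z\rho^*_0,
\]
with $z\ge1$ and $\delta>0$ to be fixed. In a QBCE, obedience to action $0$ gives $\rho_0^0\preceq c\rho_1^0$. Obedience to action $2$ gives $\rho_0^2\preceq z^{-1}\rho_1^2\preceq c\rho_1^2$. (Superscripts denote recommendations.) If action $1$ were never recommended, adding these would give $\rho_0\preceq c\rho_1$.

By Uhlmann's theorem~\cite{Uhlmann} there is an expansion with $\rho^*_\omega=\proj{\phi_\omega}$ for $\omega=0,1$ and $|\langle\phi_0|\phi_1\rangle|=s$. On the plane of these vectors, $W^2$ has one positive and one negative eigenvalue. Its negative unit eigenvector $x$ tends to $\phi_0$, up to phase, as $z\to\infty$. Since $1-cs^2<0$, we may fix $z$ with $\bra x\rho_0^*-c\rho_1^*\ket x<0$.

Let $Y$ be the positive part of $W^2$. In the basis $x,x^\perp$ of the plane, $Y-W^1$ has diagonal entries $\alpha\delta$ and $\alpha'+O(\delta)$ with $\alpha,\alpha'>0$, and off-diagonal entries $O(\delta)$. It is positive for small $\delta$. By \eqref{eq:opt}, it is then optimal to play $2$ on $x^\perp$ and $0$ on its orthogonal complement.
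\end{proof}

\begin{corollary}[The reach of the BM foundation]\label{cor:iff}
For any number of players, $\Rob(G,Q)=\QBCE(G,Q)$ for every basic game $G$ if and only if $Q$ is partitional.
\end{corollary}

\begin{proof}
Sufficiency is Proposition~\ref{prop:partition}. Necessity is Proposition~\ref{prop:three} for $n=1$. For $n\ge2$ it follows from Theorem~\ref{thm:dichotomy}(i), because $\QBCE(G,Q)$ is closed.
\end{proof}

If the state space may vary, the states can serve as labels. Their probabilities must then be fixed in advance, and we deal with this by a finite search.

\begin{theorem}[One player and one bit]\label{thm:oneundec}
Consider inputs consisting of a one-player basic game $G$, a classical structure $Q$ with two signals, a linear objective $\ell$ and a tolerance $\delta>0$, all rational. No algorithm computes $\val(G,Q,\ell)$ to within $\delta$ on all such inputs.
\end{theorem}

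\begin{proof}
\emph{Step 1: the instances.} Fix $\g$. A \emph{profile} is a packing $q=(q_v)$ with $d=1$ and positive rational entries. In Lemma~\ref{lem:encode}(ii), the numbers $w_k=\Tr\beta_k$ and $y_k=\Tr[F\beta_k]$ are rational affine functions of the normalized traces $\tr p_v$. Evaluate them at a profile $q$, so that $0\le y_k\le w_k\le2$ and $w_k>0$.

Take $\Omega=\K$, a prior proportional to $w$, and signals $\pm$ with $\pi(+\mid k)=y_k/w_k$. For an expansion put $\xi_k=w_k\rho^*_k$. The guesses are the $v\in V$, with $W^v=0$, and bets are offered on \eqref{eq:F}. Let $\val(q)$ be the value of the linear objective
\[
\sum_v\Tr[M^v\xi_v]-\sum_k\Tr[M^{\mathrm{bet}}\xi_k],
\]
which is at most $\sum_vw_v=1$.

\emph{Step 2: if $\sup_q\val(q)=1$, then $\g$ is approximately winnable.} Take profiles and optimal strategies along which the objective tends to $1$. Then \eqref{eq:N} holds, and \eqref{eq:F} holds up to $o(1)$ by Lemma~\ref{lem:bets}. The operators $M^v$ give \eqref{eq:S} up to $o(1)$ for $I=V$. Reading the signal gives it for $I=\{+,-\}$, since $y_+=w_+$ and $y_-=0$. Apply Lemma~\ref{lem:decode}.

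\emph{Step 3: a packing with $\tr p_v=q_v$ gives $\val(q)\ge\varsigma$.} Define $J$ by \eqref{eq:J}, with $x_\pm$ the signal basis, and put $\rho^*_k=J\beta_kJ^*/w_k$. The marginal on the signal register is diagonal, because $\Tr[F\beta_k(\1-F)]=0$. Its diagonal is $\pi(\cdot\mid k)$, so this is an expansion. All payoff operators vanish, and the strategy used in Case~1 of Section~\ref{sec:many} attains $\varsigma$.

\emph{Step 4: a finite search.} Let $\mathcal Q_N$ be the finite set of profiles with entries in $\frac1{rN}\mathbb Z$. Suppose that $\g$ is winnable, and let $p$ be a packing of sharpness $1$. On each $V_j$, round the probability vector $(1-\frac1N)\tr p_v+\frac1{rN}$ to a probability vector $q$ with entries in $\frac1{rN}\mathbb Z$, changing each entry by less than $\frac1{rN}$. Then
\[
q_v=\big(1-\tfrac1N\big)\tr p_v+\tfrac1Nq'_v,\qquad 0<q'_v<\tfrac2r\le\tfrac12,\qquad\sum_{v\in V_j}q_v'=1 .
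\]
So $(1-\frac1N)p_v+\frac1Nq_v'\1$ is a packing with normalized traces $q\in\mathcal Q_N$ and sharpness at least $(1-\frac1N)^2$. By Step~3,
\begin{equation}\label{eq:grid}
\max_{q\in\mathcal Q_N}\val(q)\ge\big(1-\tfrac1N\big)^2\qquad\text{for every }N\ge1 .
\end{equation}
If $\g$ is not approximately winnable, Step~2 shows that \eqref{eq:grid} fails for large $N$. An approximation algorithm would eventually detect such a failure. By Theorem~\ref{thm:known}(ii), it would enumerate the Turing machines that run forever.
\end{proof}

\section{One noisy bit: a worked example}\label{sec:example}

Take two equally likely states and a binary signal that matches the state with probability $9/10$. The payoffs are
\[
\begin{array}{c|ccc}
 & a=0 & a=1 & a=2\\\hline
\omega=0 & 0 & 1 & -70\\
\omega=1 & 0 & -5 & 20
\end{array}
\]

\emph{The classical prediction.} Obedience to action $0$ or $2$ requires a likelihood ratio of at most $5$ in favour of state $0$. Applying this at the signal $0$ shows that every BCE, and hence every QBCE, satisfies
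\[
\Pr(a=1\mid\omega=0)\ \ge\ \tfrac9{10}-5\cdot\tfrac1{10}=\tfrac25 .
\]

\emph{One additional qubit.} Expand the signal to the pure states
\[
\phi_0=\tfrac1{\sqrt{10}}\big(3\ket{00}+\ket{11}\big),\qquad
\phi_1=\tfrac1{\sqrt{10}}\big(\ket{00}+3\ket{11}\big).
\]
In the basis $x=(5\ket{00}+\ket{11})/\sqrt{26}$, $x^\perp=(-\ket{00}+5\ket{11})/\sqrt{26}$, they are $(8,1)/\sqrt{65}$ and $(4,7)/\sqrt{65}$. Omitting the prior factor $\frac12$, we find $W^2=\operatorname{diag}(-64,14)$. With $Y=\operatorname{diag}(0,14)$,
\[
Y-W^1=\frac1{65}\begin{pmatrix}16&132\\132&1154\end{pmatrix}\succeq0,
\]
because $16\cdot1154-132^2=1040$. By \eqref{eq:opt} it is optimal to play $2$ on $x^\perp$ and $0$ otherwise. The decision maker still has the original signal at her disposal, yet she never takes action $1$.

\emph{The gap can be almost total.} Take instead a binary signal with one value that has probability $1-p$ in state $0$ and probability $0$ in state $1$, where $0<p<1$. Give state $0$ prior probability $1-p$. Then $\rho_0\not\preceq c\rho_1$ for every $c$, so the construction of Proposition~\ref{prop:three} applies. After that signal value every BCE takes action $1$, so it does so with probability at least $(1-p)^2$. The quantum outcome never takes it. Its total variation distance from the BCE set therefore tends to $1$ as $p\to0$.

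\section{Concluding remarks}\label{sec:conclusion}

The BM theorem relies on a player being able to keep her signal while she works out her action. QBCE retains this property, and describes exactly the equilibria in which measurement disturbs nothing. For partitional structures the restriction loses no outcomes. For every other structure it loses outcomes in some game. With two or more players and algebraic entries, no algorithm can optimize over the full set.

Our uncomputability constructions use indifference: the bets are exactly fair, and players $2,\dots,n$ have constant payoffs. We have not determined what happens for generic payoffs, or whether the value is computable for one player with a fixed non-partitional structure.

\end{document}
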